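\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\col}{\mathsf{cr}}
\newcommand{\comb}{\mathsf{comb}}

\begin{document}

\title[Integer weights, exponential precision]{On the cost of color refinement for graph neural networks: integer weights, exponential precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph neural networks (GNNs) of bounded size are weaker than color refinement if their activation is piecewise polynomial, and can match it if the activation is analytic and not a polynomial. The second statement uses real numbers both as features and as weights. We determine what is needed in each role. Our main result is that the features need $2^{\Theta(n)}$ bits on graphs with $n$ vertices. Every bounded GNN with activations such as the sigmoid, $\tanh$, softplus, GELU or ReLU, run with $p$ bits after the binary point, fails on a graph of bounded degree with $O(\log p)$ vertices, whatever its weights and its rounding rule. One sigmoid neuron per iteration with random weights attains this bound. For smooth activations, an exponential lower bound persists if the dimension of the features grows almost quadratically in $n$, and a superpolynomial one persists if the GNN may use polynomially more iterations than color refinement. The weights, in contrast, can be integers. We give a recurrent GNN with two softplus neurons that matches color refinement on all graphs at every iteration. Bounded GNNs with rational weights were previously known to achieve this only under Schanuel's conjecture.
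\end{abstract}

\maketitle

\section{Introduction}

Graph neural networks (GNNs) are a standard tool for learning from molecules, social networks and other relational data. They attach a vector to each vertex and update it repeatedly from the vectors of the neighbors. A basic measure of such a model is its \emph{separation power}, that is, the set of pairs of vertices or graphs that it can tell apart. No GNN separates more than the color refinement algorithm, also known as the one-dimensional Weisfeiler--Leman test, and GNNs whose size grows with the order $n$ of the input separate exactly as much~\cite{morris,xu}.

Grohe~\cite[Question 1]{grohe} asked whether a single GNN, of \emph{bounded} size, can do so on graphs of all orders. The answer depends on the activation function. Khalife and Basu~\cite{kb}, extending a result of~\cite{aamand} for ReLU, proved that it is negative for piecewise polynomial activations. They also proved that one sigmoid neuron with unit weights separates all rooted trees of depth two. Amir et al.~\cite{amir} and Bravo, Kozachinskiy and Rojas~\cite{bravo} showed that one neuron per iteration suffices on all graphs, for every analytic non-polynomial activation and generic real weights. Recurrent ReLU networks can also match color refinement if they receive $n$ as an input and run for polynomially many iterations~\cite{rg}.

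The advantage of analytic activations is thus established for real features and real weights, which leaves two questions. \emph{How many bits do the features need?} Experiments in~\cite{bravo} on random graphs suggest $O(\log n)$. The known lower bounds come from counting and communication~\cite{aamand,cui}. They are at most polynomial, as they must be, since $n^2$ bits describe the whole graph. \emph{Can the weights be rational?} Kojelis and Lutz~\cite{kl} recently showed that they can, assuming Schanuel's conjecture.

In this article we answer both questions. The worst-case number of bits is $2^{\Theta(n)}$. Theorem~\ref{thm:main} shows that with $p$ bits after the binary point, every bounded GNN with a Lipschitz, piecewise smooth activation assigns exactly the same features to two vertices that color refinement separates, in a graph with $O(\log p)$ vertices. Replacing ReLU by the sigmoid therefore does not remove the obstruction of~\cite{kb} at any subexponential precision. The bound also covers networks that grow with $n$. Theorem~\ref{thm:iter} extends it, for smooth activations, to additional iterations and to the separation of whole graphs. Theorem~\ref{thm:upper} is a matching upper bound. For one random sigmoid neuron per iteration, the largest order that $p$ bits can handle lies between $(1-o(1))\log_2 p$ and $(10+o(1))\log_2p$. Finally, Theorem~\ref{thm:softplus} answers the second question unconditionally, with two softplus neurons that have the same integer weights in every iteration.

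The work closest to our lower bound is that of Davidson and Dym~\cite{dd}. They construct trees with real input features on which a smooth GNN squares a small perturbation at each layer, and deduce that its H\"older exponent is exponential in the depth. We use their squaring mechanism. Their trees have exponential size, and the perturbation is part of the input. Here the graphs have linear size and no input features, and the small difference is turned into an exact collision under arbitrary rounding. For the squaring we use the gadget of Cai, F\"urer and Immerman~\cite{cfi}, which serves as an AND gate for color refinement in~\cite{bbg}. Theorem~\ref{thm:softplus} relies on encoding trees by irreducible polynomials~\cite{mr,liu}, in a variant of the univariate Eisenstein construction of Arvind, Datta, Faris and Khan~\cite{arvind}. What is new there is that a softplus GNN evaluates such an encoding exactly.

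Section~\ref{sec:statement} contains the definitions and the theorems, and Section~\ref{sec:overview} explains the ideas. The lower bounds are proved in Sections~\ref{sec:collision} and~\ref{sec:iter}, and the positive results in Sections~\ref{sec:upper} and~\ref{sec:softplus}.

\section{Formal statement of results}\label{sec:statement}

Graphs are finite, simple and undirected. They are unlabelled unless we say otherwise. We write $N(v)$ for the set of neighbors of $v$ and $|G|$ for the order of $G$. Norms, distances and diameters of sets of vectors refer to the maximum norm. The logarithm $\log$ has base $2$, and $C$ denotes a sufficiently large absolute constant.

\begin{definition}[Color refinement]
Let $\col^0(v)$ be the label of $v$, which is $1$ in an unlabelled graph. For $t\ge0$, let
$\col^{t+1}(v)=\bigl(\col^t(v),\{\!\{\col^t(w):w\in N(v)\}\!\}\bigr)$.
\end{definition}

\begin{definition}[GNN]
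A GNN of dimension $d$ consists of an initial vector $\xi^0(v)\in\R^d$ that depends only on the label of $v$, and of functions $\comb_t:\R^{2d}\to\R^d$ for $t\geq1$. It computes the features
\[
\xi^{t}(v)=\comb_t\Bigl(\xi^{t-1}(v),\sum_{w\in N(v)}\xi^{t-1}(w)\Bigr).
\]
The argument of $\comb_t$ is the \emph{input} of $v$. The GNN is \emph{recurrent} if $\comb_t$ does not depend on $t$. It \emph{simulates color refinement up to order $n$} if
\[
\xi^t(u)=\xi^t(v)\iff\col^t(u)=\col^t(v)
\]
for all $t\le n$ and all vertices $u,v$ of every graph with at most $n$ vertices.
\end{definition}

The implication from right to left holds for every GNN, by induction on $t$.

\begin{definition}[Regularity]
Let $\Lambda\ge2$ and $R\ge1$ be integers. A map $F:\R^a\to\R^b$ is \emph{$\Lambda$-smooth} if it is differentiable and $\Lambda$-Lipschitz, and
\[
\|F(z')-F(z)-DF(z)(z'-z)\|\le\Lambda\|z'-z\|^2\quad\text{for all }z,z'.
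\]
A map $f$ is \emph{$(\Lambda,R)$-regular} if it is $\Lambda$-Lipschitz, $\|f(0)\|\le\Lambda$, and there are $\Lambda$-smooth maps $F_1,\dots,F_R$, its \emph{pieces}, with $f(z)\in\{F_1(z),\dots,F_R(z)\}$ for all $z$. A GNN on unlabelled graphs is $(\Lambda,R)$-regular if $\|\xi^0\|\le\Lambda$ and every $\comb_t$ is $(\Lambda,R)$-regular.
\end{definition}

\begin{definition}[Implementation]
A \emph{$p$-bit implementation} of a $(\Lambda,R)$-regular GNN is any GNN obtained by replacing each $\comb_t$ with a function that takes values in $2^{-p}\Z^d$ and is everywhere within $\Lambda2^{-p}$ of $\comb_t$.
\end{definition}

The sigmoid, $\tanh$, softplus, GELU, SiLU, ELU and sine are regular with one piece. ReLU, leaky ReLU and SELU are regular with two. A GNN whose combination functions are networks of bounded size, with bounded weights and any mixture of these activations, is regular. Rounding its neurons and outputs to $p$ bits gives an implementation (Lemma~\ref{lem:net}). In particular this covers every recurrent GNN with such activations.

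For comparison, we recall what is known in exact arithmetic.

\begin{theorem}[\cite{kb}]
For every recurrent GNN given by a network with piecewise polynomial activation, and every $I$, there are two rooted trees whose roots differ under $\col^2$ and agree under $\xi^t$ for all $t\le I$.
\end{theorem}

\begin{theorem}[\cite{amir,bravo}]
For every analytic non-polynomial activation, there is a GNN with real weights and one neuron per iteration that simulates color refinement up to every order.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $p\ge2$, and consider a $p$-bit implementation of a $(\Lambda,R)$-regular GNN of dimension $d$. There are a connected graph $G$, vertices $u,v$ and an integer $t\le|G|$ such that:
\begin{itemize}
\item $\col^t(u)\ne\col^t(v)$, but $\xi^s(u)=\xi^s(v)$ for all $s\le t$;
\item $|G|\le C\sqrt{d\log(d\Lambda)}+c_R\log p$, where $c_1=10$ and $c_R=C\sqrt{\log R}$ for $R\geq2$;
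\item the maximum degree of $G$ is bounded in terms of $d,\Lambda,R$ only.
\end{itemize}
For the GNN itself, in exact arithmetic, the same holds with $\|\xi^s(u)-\xi^s(v)\|<2^{-p}$ in place of equality.
\end{theorem}

So a fixed regular GNN needs $p\ge2^{\Omega(n)}$ to simulate color refinement up to order $n$. If $R=1$, it needs $p\ge2^{(1/10-o(1))n}$ even when it is chosen after $n$, as long as $d\log(d\Lambda)=o(n^2)$. This condition is sharp (Remark~\ref{rem:sharp}). The next theorem lets the GNN run longer than color refinement.

\begin{theorem}\label{thm:iter}
Let $p\ge2$ and $I\ge1$, and consider a $p$-bit implementation of a $(\Lambda,1)$-regular GNN of dimension $d$. There are graphs $G,G'$ of order at most $CI\sqrt{d\log(Id\Lambda)}+20\log p$ such that:
\begin{itemize}
\item their multisets of colors differ after $T=3\lceil\log p\rceil+11$ iterations of color refinement;
\item there is a bijection $v\mapsto v'$ between their vertex sets with $\xi^t(v)=\xi^t(v')$ for all $v$ and all $t\le I$.
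\end{itemize}
\end{theorem}

Suppose, for example, that a fixed GNN may spend $I=O(T)$ iterations to reproduce $T$ iterations of color refinement, followed by an arbitrary permutation invariant readout. It still needs $2^{\Omega(n/\sqrt{\log n})}$ bits on graphs of order at most $n$. With $I=T^{O(1)}$ it needs $2^{n^{\Omega(1)}}$ bits.

We turn to the positive results. Let $a_1,b_1,a_2,b_2,\dots$ be independent and uniform in $[0,1]$, let $\sigma(x)=1/(1+e^{-x})$, and consider the $(2,1)$-regular GNN
\begin{equation}\label{eq:sigmoid}
\xi^0(v)=1,\qquad \xi^t(v)=\sigma\Bigl(a_t\xi^{t-1}(v)+\sum_{w\in N(v)}\xi^{t-1}(w)+b_t\Bigr).
\end{equation}

\begin{theorem}\label{thm:upper}
Almost surely, for all sufficiently large $n$ and all $p\ge n^42^n$, every $p$-bit implementation of~\eqref{eq:sigmoid} simulates color refinement up to order $n$.
\end{theorem}

Let $\operatorname{sp}(x)=\ln(1+e^x)$ be the softplus function. The function
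\[
\rho(x)=\operatorname{sp}(0)+\operatorname{sp}\bigl(x-\operatorname{sp}(0)\bigr)
\]
is a network of two softplus neurons with integer weights. For graphs labelled by positive integers, consider the recurrent GNN
\begin{equation}\label{eq:softplus}
\xi^0(v)=\rho(\col^0(v)),\qquad \xi^{t}(v)=\rho\Bigl(1+\xi^{t-1}(v)+2\sum_{w\in N(v)}\xi^{t-1}(w)\Bigr).
\end{equation}
On unlabelled graphs it is $(3,1)$-regular.

\begin{theorem}\label{thm:softplus}
The GNN~\eqref{eq:softplus} has the following properties for every $t\ge0$.
\begin{enumerate}
\item[(i)] For any vertices $u,v$ of any two labelled graphs, $\xi^t(u)=\xi^t(v)$ if and only if $\col^t(u)=\col^t(v)$.
\item[(ii)] Two labelled graphs have the same sum $\sum_v\xi^t(v)$ if and only if they have the same multiset of colors $\col^t$.
\item[(iii)] On unlabelled graphs of maximum degree at most $\Delta$, property~(i) holds for every $p$-bit implementation with $p\ge C(2\Delta+2)^{3t}$.
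\end{enumerate}
\end{theorem}

By (iii) and Theorem~\ref{thm:main}, for every sufficiently large constant $\Delta$ this explicit GNN has the optimal precision $2^{\Theta(n)}$ on graphs of maximum degree at most $\Delta$.

\begin{remark}
Precision here is absolute, as in fixed-point arithmetic. Our lower bounds do not cover activations with unbounded derivative, such as $\exp$. Theorem~\ref{thm:softplus} is specific to softplus, and for the sigmoid with rational weights the result of~\cite{kl} remains conditional.
\end{remark}

\section{Overview of the proofs}\label{sec:overview}

The graphs for the lower bounds are arranged in layers. Apart from the first layer, all vertices of a layer have the same degrees towards the layers above and below. A single irregularity in the first layer therefore travels upwards by one layer per iteration. We follow a pair of vertices that have just received different colors, and we call the distance between their features the \emph{gap}.

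Two operations turn such a pair into a new one. \emph{Compression} uses a family of $2^{\Omega(k^2)}$ gadgets with $O(k)$ vertices each. By the pigeonhole principle, two of them produce a gap that is smaller by a large constant factor. \emph{Squaring} uses a constant number of vertices and makes the new gap a second difference of the combination function, so a gap $\delta$ becomes $O(\delta^2)$ plus rounding errors.

One compression makes the gap small enough for squaring to contract it. After $\lceil\log p\rceil$ squarings the gap is a bounded multiple of $2^{-p}$. Squaring cannot do more, because rounding errors may keep the two features apart. A second compression brings the gap below $2^{-p}$, and then it is zero. With additional iterations, information also flows downwards, and we apply the same operations to entire sequences of features.

For Theorem~\ref{thm:upper}, we show that an iteration that creates $r$ new color classes multiplies the required number of bits by at most about $2^r$. Fewer than $n$ classes are created in total. For Theorem~\ref{thm:softplus}, we observe that sum aggregation multiplies the numbers $\exp(\xi^t(v))$. These numbers are the values at $e$ of irreducible integer polynomials, so a product of them determines its factors.

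\section{Collision with piecewise smooth activations}\label{sec:collision}

We first check that neural networks fit our definitions.

\begin{lemma}\label{lem:net}
Let $f$ be a network with $N$ neurons in $h$ layers, followed by an affine output layer. Suppose that its activations are $(\mu,r)$-regular, and that the weights and the bias of each neuron and each output have absolute values summing to at most an integer $W\ge1$. Then $f$ is $(\Lambda,r^N)$-regular with $\Lambda=(2\mu W^2)^{2h+2}$. Rounding every neuron and output up or down to a multiple of $2^{-p}$ changes the value of $f$ by at most $\Lambda2^{-p}$.
\end{lemma}

\begin{proof}
Let $\nu=2\mu W^2$. Choosing a piece for every neuron gives at most $r^N$ maps, and $f$ agrees with one of them at each point. Each is a composition of $h+1$ maps that are $\nu$-smooth. Suppose that the first $j$ of these compose to a map with Lipschitz constant $\nu^j$ and Taylor remainder at most $\nu^{2j}\|z'-z\|^2$. With one more map, these constants become $\nu^{j+1}$ and $\nu(\nu^j)^2+\nu\cdot\nu^{2j}\le\nu^{2j+2}$. So the pieces are $\Lambda$-smooth. The layers of $f$ itself are $\nu$-Lipschitz and have norm at most $\nu$ at the origin. Hence $f$ is $\nu^{h+1}$-Lipschitz, $\|f(0)\|\le\nu+\dots+\nu^{h+1}\le\Lambda$, and the rounding error is at most $(1+\dots+\nu^h)2^{-p}$.
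\end{proof}

In the rest of this section, $\xi^t$ denotes the features of a $(\Lambda,R)$-regular GNN or of a $p$-bit implementation of it. We set $\eta=0$ in the first case and $\eta=\Lambda2^{-p}$ in the second, and we put $L=\lceil\log p\rceil$. We will repeatedly use three facts.
\begin{enumerate}
\item[(F1)] Inputs at distance at most $\omega$ give features at distance at most $\Lambda\omega+2\eta$.
\item[(F2)] If $F$ is $\Lambda$-smooth and the four points $z_{ij}$, $i,j\in\{0,1\}$, have pairwise distances at most $\omega$, then
\[
\Bigl\|\sum_{i,j}(-1)^{i+j}F(z_{ij})\Bigr\|\le\Lambda\Bigl\|\sum_{i,j}(-1)^{i+j}z_{ij}\Bigr\|+3\Lambda\omega^2 .
\]
\item[(F3)] Let $M$ be a positive integer. In a family of more than $M^m$ points of $\R^m$ with diameter at most $\omega$, two members are at distance at most $\omega/M$.
\end{enumerate}
The first is immediate, the second follows by expanding $F$ at $z_{00}$, and the third by cutting a cube of side $\omega$ into $M^m$ cubes.

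A graph is \emph{layered} if it consists of layers $V_1,V_2,\dots$ with edges only between consecutive layers, together with at most one additional leaf at each vertex of $V_1$, and if every vertex of $V_i$ has the same number $d_i^-$ of \emph{lower} neighbors in $V_{i-1}$ and the same number $d_i^+$ of \emph{upper} neighbors in $V_{i+1}$. The sequence $(d_i^-,d_i^+)_i$ is its \emph{profile}. For $v\in V_i$, we call $y(v)=\xi^i(v)$ the \emph{front feature} and $\chi(v)=\col^i(v)$ the \emph{front color} of $v$.

\begin{lemma}\label{lem:front}
In a layered graph, $\xi^t$ and $\col^t$ are constant on $V_i$ for $t<i$, with values that depend on the graph only through its profile. Consequently, for $i\ge2$:
\begin{enumerate}
\item[(i)] the input of $v\in V_i$ at iteration $i$ is $(\alpha_i,\beta_i+\sum_wy(w))$, where $w$ ranges over the lower neighbors of $v$, and $\alpha_i,\beta_i$ are determined by the profile;
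\item[(ii)] two vertices of $V_i$ have the same front color if and only if their lower neighbors have the same multiset of front colors.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is clear for $t=0$. If $1\le t<i$, every vertex of $V_i$ has $d_i^-$ neighbors in $V_{i-1}$, $d_i^+$ neighbors in $V_{i+1}$, and no others. Since $t-1<i-1$, the induction hypothesis applies to all three layers. For (i) and (ii), apply the claim to $V_i$ and $V_{i+1}$ with $t=i-1$.
\end{proof}

Once the profile is fixed, $y(v)$ therefore depends only on the part of the graph that is reached by descending from $v$. We can thus choose the edges from the bottom up without changing the front features already computed. A \emph{pair} is a layer $\{c_0,c_1\}$ with $\chi(c_0)\ne\chi(c_1)$, and its \emph{gap} is $\|y(c_0)-y(c_1)\|$.

Let $k\ge18$ be even. A \emph{bisection} is an unordered partition of $\{0,\dots,k-1\}$ into two halves of size $k/2$. Let $\A_k$ be the collection of all sets of $k/2$ distinct bisections. There are $\frac12\binom{k}{k/2}\ge 2^{k}/(2k+2)$ bisections, and $k(k+1)\le2^{k/2}$. The inequality $\binom ab\ge(a/b)^b$ gives
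\begin{equation}\label{eq:count}
|\A_k|\ge\Bigl(\frac{2^k}{k(k+1)}\Bigr)^{k/2}\ge2^{k^2/4}.
\end{equation}
The \emph{block of type $A\in\A_k$} has $4k+1$ vertices in five layers.
\begin{enumerate}
\item There are two \emph{ports} $\pi_0,\pi_1$.
\item Each port is adjacent to $k-1$ vertices of its own, called its \emph{copies}.
\item There are vertices $x_0,\dots,x_{k-1}$. For $i<k/2$, the vertex $x_i$ is adjacent to the first $i$ copies of $\pi_0$ and the first $k-1-i$ copies of $\pi_1$, and $x_{k-1-i}$ is adjacent to all the other copies.
\item For each of the $k$ halves $S$ of the bisections in $A$, one vertex is adjacent to all $x_i$ with $i\in S$.
\item A \emph{root} is adjacent to all vertices of the fourth layer.
\end{enumerate}
The numbers of lower neighbors in layers 2 to 5 are $1,k-1,k/2,k$. The numbers of upper neighbors in layers 1 to 4 are $k-1,k/2,k/2,1$. None of them depends on $A$. To \emph{stack} blocks on a layer $\{c_0,c_1\}$ means to place them side by side in the next five layers and to join $\pi_i$ to $c_i$ in each of them.

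\begin{lemma}\label{lem:block}
Fix a profile, and stack blocks on a pair with gap $\delta$. Two roots have the same front color if and only if their blocks have the same type. The front feature of a root is a function $Y(A)$ of the type of its block, and $\{Y(A):A\in\A_k\}$ has diameter at most $(k\Lambda)^5(\delta+\eta)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:front}(ii) layer by layer. The two ports have different front colors, and so have their copies. For every $i$, the vertex $x_i$ is adjacent to exactly $i$ copies of $\pi_0$. Hence $\chi(x_0),\dots,\chi(x_{k-1})$ are distinct, and they are the same in all blocks. The front color of a vertex in the fourth layer thus encodes exactly its set $S$, and that of the root encodes exactly $A$.

By Lemma~\ref{lem:front}(i), the front features in a block do not depend on the other blocks. Let $\omega_j$ be the diameter of the set of front features that occur in the $j$-th layer of a block of any type, and let $\omega_0=\delta$. Each vertex has at most $k$ lower neighbors, so (F1) gives $\omega_{j+1}+\eta\le k\Lambda\omega_j+3\eta\le k\Lambda(\omega_j+\eta)$.
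\end{proof}

Given a layer $\{a_0,a_1,b_0,b_1\}$, the \emph{parity gadget} adds two layers. The first has four vertices $m_{ij}$, where $m_{ij}$ is adjacent to $a_i$ and $b_j$. The second has a vertex $c'_0$ adjacent to $m_{00},m_{11}$ and a vertex $c'_1$ adjacent to $m_{01},m_{10}$.

A \emph{squaring step} on a layer $\{c_0,c_1\}$ first creates $a_0,a_1,b_0,b_1$ and then applies the parity gadget. If $R=1$, we simply join $a_i$ and $b_i$ to $c_i$, so the step has $10$ vertices. If $R\ge2$, let $k_0\ge18$ be the least even integer with $2^{k_0^2/4}>R^3$. We stack four blocks with types in $\A_{k_0}$ and take their roots as $a_0,a_1,b_0,b_1$, so the step has $16k_0+10$ vertices. For $R=1$ we put $k_0=18$.

\begin{lemma}\label{lem:square}
Fix a profile and let $Q\ge(k_0\Lambda)^5$. A squaring step on a pair with gap $\delta$ can be chosen so that $\{c'_0,c'_1\}$ is a pair whose gap $\delta'$ satisfies
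\[
\delta'+\eta\le Q^4\max\{(\delta+\eta)^2,\eta\}.
\]
\end{lemma}

\begin{proof}
Let $z_{ij}=(\alpha,\beta+y(a_i)+y(b_j))$ be the input that produces $y(m_{ij})$, as in Lemma~\ref{lem:front}(i). We first arrange that $\chi(a_0)\ne\chi(a_1)$, that $\chi(b_0)\ne\chi(b_1)$, and that the exact combination function of this iteration agrees with a single piece $F$ at all four points $z_{ij}$.

For $R=1$ this is automatic. For $R\ge2$, form the matrix indexed by $\A_{k_0}\times\A_{k_0}$ whose entry $(A,B)$ is the index of a piece that is valid at $(\alpha,\beta+Y(A)+Y(B))$. Fix $R+1$ rows. Every column has two equal entries in these rows. There are $R\binom{R+1}2\le R^3<|\A_{k_0}|$ possibilities for the two rows and their common entry, so two columns share one. This gives rows $A_0\ne A_1$ and columns $B_0\ne B_1$ with four equal entries. We give the block of $a_i$ type $A_i$ and the block of $b_j$ type $B_j$. The front colors differ as required by Lemma~\ref{lem:block}.

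By Lemma~\ref{lem:front}(ii), $\chi(m_{00})$ differs from both $\chi(m_{01})$ and $\chi(m_{10})$, and therefore $\chi(c_0')\ne\chi(c_1')$.

The distances $\|y(a_0)-y(a_1)\|$ and $\|y(b_0)-y(b_1)\|$ are at most $Q(\delta+\eta)$, by (F1) or Lemma~\ref{lem:block}. So the $z_{ij}$ have pairwise distances at most $2Q(\delta+\eta)$. Their alternating sum is zero, and (F2) gives
\[
\|y(m_{00})+y(m_{11})-y(m_{01})-y(m_{10})\|\le12\Lambda Q^2(\delta+\eta)^2+4\eta .
\]
The left side is the distance between the inputs of $c_0'$ and $c_1'$. By (F1),
$\delta'+\eta\le12\Lambda^2Q^2(\delta+\eta)^2+7\Lambda\eta$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $Q\ge\Lambda$ and $\eta\le Q^{-8}$. If nonnegative numbers satisfy $\varepsilon_0\le Q^{-5}$ and $\varepsilon_l\le Q^4\max\{\varepsilon_{l-1}^2,\eta\}$ for $1\le l\le L$, then $\varepsilon_L\le Q^52^{-p}$.
\end{lemma}

\begin{proof}
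Since $Q^4(Q^4\eta)^2\le Q^4\eta$, induction gives $\varepsilon_l\le\max\{Q^{-4}2^{-2^l},Q^4\eta\}$. Now use $2^L\ge p$ and $\eta\le Q2^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge k_0$ be the least even integer with $2^{k^2/4}>(k\Lambda)^{60d}$, and let $Q=(k\Lambda)^5$. Then $k=O(\sqrt{d\log(d\Lambda)}+k_0)$, and $|\A_k|>Q^{12d}$ by~\eqref{eq:count}.

A \emph{compression step} stacks two blocks with types in $\A_k$ on a pair with gap $\delta$. By Lemma~\ref{lem:block} and (F3) with $M=Q^{12}$, we can choose two different types so that the roots form a pair with gap at most $Q^{-11}(\delta+\eta)$.

The first layer of $G$ has two vertices, and exactly one of them carries a leaf. It is followed by one compression step, $L$ squaring steps and another compression step. This fixes the profile, and we choose the types from the bottom up. The graph is connected and has maximum degree at most $2k$. Its order is $16k+7+10L$ if $R=1$, and $16k+7+(16k_0+10)L$ otherwise. This is within the stated bound.

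The vertices of the first layer have different degrees, so they form a pair. By (F1), its gap $\delta$ satisfies $\delta+\eta\le\Lambda^2+3\eta\le Q$. The first compression therefore gives a pair with gap at most $Q^{-10}$. If $\eta>Q^{-8}$, then $2^{-p}=\eta/\Lambda>Q^{-9}$, and this gap is already less than $2^{-p}$.

Otherwise, let $\varepsilon_l$ be $\eta$ plus the gap after $l$ squaring steps. Then $\varepsilon_0\le Q^{-10}+Q^{-8}\le Q^{-5}$, and Lemmas~\ref{lem:square} and~\ref{lem:rec} give $\varepsilon_L\le Q^52^{-p}$. The last compression gives a pair with gap at most $Q^{-6}2^{-p}$.

In both cases some layer $V_t=\{u,v\}$ satisfies $\col^t(u)\ne\col^t(v)$ and $\|\xi^t(u)-\xi^t(v)\|<2^{-p}$. In an implementation both features lie in $2^{-p}\Z^d$, so they are equal. For $s<t$ we have $\xi^s(u)=\xi^s(v)$ by Lemma~\ref{lem:front}.
\end{proof}

\begin{remark}\label{rem:sharp}
The term $\sqrt{d\log(d\Lambda)}$ in Theorem~\ref{thm:main} is necessary. Let $n$ be large, and let $q\ge\max\{d,2\}$ be an integer with $d\log q\ge n^2$. Let $\xi^0$ be a standard basis vector. For all $t$ and $z\in\Z^{2d}$, choose $\comb_t(z)$ independently and uniformly in $\{1,\dots,q\}^d$. Interpolating with disjoint radial bump functions gives an $(O(qd),1)$-regular GNN with integer features. Suppose that, in a given graph, the inputs at iteration $t$ separate the classes of $\col^t$, as they do for $t=1$. Then the features of these classes are independent and uniform. A given false equality between two such features, or between two inputs at iteration $t+1$, has probability at most $q^{-d}\le2^{-n^2}$. There are $2^{n^2/2+o(n^2)}$ such events over all graphs of order at most $n$ and all $t\le n$. So some choice simulates color refinement up to order $n$, with no bits after the binary point.
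\end{remark}

\section{Collision after additional iterations}\label{sec:iter}

In this section $\xi^t$ denotes the features of a $p$-bit implementation of a $(\Lambda,1)$-regular GNN. As before, $\eta=\Lambda2^{-p}$ and $L=\lceil\log p\rceil$. Let $k\ge18$ be the least even integer such that
\[
2^{k^2/4}>Q^{36dI},\qquad\text{where now }Q=(5k\Lambda)^{I+1}.
\]
Then $k=O(I\sqrt{d\log(Id\Lambda)})$. By~\eqref{eq:count}, (F3) applies with $M=Q^{12}$ to every family indexed by $\A_k$ in dimension at most $3dI$. In a graph of maximum degree at most $2k$, induction gives $\|\xi^t(v)\|\le\Lambda(3k\Lambda)^t\le Q$ for $t\le I$.

\begin{lemma}\label{lem:stable}
Consider a graph of maximum degree at most $2k$, possibly disconnected, and some disjoint sets of vertices, called classes. Let $E_t$ be the largest diameter of $\xi^t$ on a class, and let $\gamma\geq0$. Suppose that for all $u,u'$ in a common class there is a bijection $w\mapsto w'$ from $N(u)$ to $N(u')$ with
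\[
\|\xi^t(w)-\xi^t(w')\|\le2E_t+\gamma\quad\text{for all }w\text{ and all }t<I.
\]
Then $E_t+\gamma+\eta\le Q(\gamma+\eta)$ for $t\le I$. If $\gamma=0$, then $E_t=0$ for $t\le I$.
\end{lemma}

\begin{proof}
We have $E_0=0$. At iteration $t+1$, the inputs of $u$ and $u'$ are at distance at most $2k(2E_t+\gamma)$. By (F1), $E_{t+1}+\gamma+\eta\le5k\Lambda(E_t+\gamma+\eta)$. If $\gamma=E_t=0$, the inputs are equal and so $E_{t+1}=0$.
\end{proof}

The condition on $w,w'$ is automatic when they lie in a common class. When we apply the lemma, we list only the neighbors that cannot be matched in this way.

For $A_0,A_1,B_0,B_1\in\A_k$, define a layered graph $\Gamma(A_0,A_1;B_0,B_1)$ as follows. Its first five layers consist of two \emph{bottom blocks} of types $A_0,A_1$, each with a leaf at its port $\pi_0$. Their roots form the layer $C_0$. Next come $L$ squaring steps of $10$ vertices each, which end in the layers $C_1,\dots,C_L$. Two \emph{top blocks} of types $B_0,B_1$ are stacked on $C_L$. The last layer is an \emph{apex} adjacent to their two roots.

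All these graphs have the same profile, $T=3L+11$ layers, $16k+10L+7$ vertices and maximum degree at most $2k$. The apex is the only vertex of degree $2$.

\begin{lemma}\label{lem:chain}
If $\eta\le Q^{-8}$, there are $A_0\ne A_1$ such that, in every $\Gamma(A_0,A_1;B_0,B_1)$ and for every $t\le I$, the diameter of $\xi^t$ on $C_L$ is at most $Q^52^{-p}-\eta$.
\end{lemma}

\begin{proof}
For $A\in\A_k$, record $(\xi^1,\dots,\xi^I)\in[-Q,Q]^{dI}$ at a bottom root of $\Gamma(A,A;A,A)$. By (F3), two types $A_0\ne A_1$ have records at distance at most $2Q^{-11}$. Let $\delta_l$ be the largest diameter of $\xi^t$ on $C_l$, over all $t\le I$ and all graphs $\Gamma(A_0,A_1;B_0,B_1)$. Put $\varepsilon_l=\delta_l+\eta$. It suffices to verify the hypotheses of Lemma~\ref{lem:rec}.

\emph{The bound on $\varepsilon_0$.} Take the disjoint union of all these graphs and the two graphs $\Gamma(A_i,A_i;A_i,A_i)$. Vertices that occupy the same position in bottom blocks of the same type form a class, and we count a leaf as part of its block. Each layer above $C_0$, taken over all components, also forms a class. The only neighbors that cannot be matched within classes are bottom roots of different types. Comparing each with the recorded root of its type shows that their features are within $2E_t+\gamma$, where $\gamma=2Q^{-11}$. Lemma~\ref{lem:stable} gives
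\[
\varepsilon_0\le\max_{t\le I}\,(2E_t+\gamma+\eta)\le2Q(\gamma+\eta)\le4Q^{-7}\le Q^{-5}.
\]

\emph{The recurrence.} Fix one graph $\Gamma(A_0,A_1;B_0,B_1)$ and $1\le l\le L$. Apply Lemma~\ref{lem:stable} with the layers above $C_{l-1}$ as classes. The exceptional neighbors lie in $C_{l-1}$, so we can take $\gamma=\delta_{l-1}$. Hence, for $t\le I$, the diameter of $\xi^t$ on each of these layers is at most $\omega=Q\varepsilon_{l-1}$.

Let $a_i,b_j,m_{ij},c'_i$ be the vertices of the $l$-th squaring step. Let $D_t$ be the maximum of
\[
\mu_t=\Bigl\|\sum_{i,j}(-1)^{i+j}\xi^t(m_{ij})\Bigr\|
\]
and of the diameters of $\xi^t$ on $C_l$ and on each layer above it. For $t<I$, the input of $m_{ij}$ at iteration $t+1$ is
\[
\bigl(\xi^t(m_{ij}),\ \xi^t(a_i)+\xi^t(b_j)+\xi^t(c'_{(i+j)\bmod 2})\bigr).
\]
These four inputs have pairwise distances at most $3\omega$. In their alternating sum the terms from $a_i$ and $b_j$ cancel, so that sum has norm at most $2D_t$. By (F2),
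$\mu_{t+1}\le2\Lambda D_t+27\Lambda\omega^2+4\eta$.

The sums over the lower neighbors of $c'_0$ and of $c'_1$ are at distance $\mu_t$, and each of these vertices has two upper neighbors. So their inputs are at distance at most $3D_t$. In every higher layer, inputs are at distance at most $2kD_t$. Together with (F1), this gives
\[
D_{t+1}\le2k\Lambda D_t+27\Lambda\omega^2+4\eta,
\]
and hence $D_{t+1}+\omega^2+\eta\le5k\Lambda(D_t+\omega^2+\eta)$. Since $D_0=0$ and the graph was arbitrary, we obtain $\varepsilon_l\le Q(\omega^2+\eta)\le Q^4\max\{\varepsilon_{l-1}^2,\eta\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Take $A_0\ne A_1$ from Lemma~\ref{lem:chain} if $\eta\le Q^{-8}$, and arbitrarily otherwise. Write $\Gamma(B_0,B_1)$ for $\Gamma(A_0,A_1;B_0,B_1)$. The \emph{signature} of $B\in\A_k$ is the vector in $2^{-p}\Z^{3dI}$ that lists $\xi^1,\dots,\xi^I$ at the two ports and the root of a top block of $\Gamma(B,B)$. An automorphism exchanges the two top blocks, so it does not matter which one we use.

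\emph{Two types have the same signature.} The signatures have diameter at most $2Q$, so by (F3) two of them are within $2Q^{-11}$. If $\eta>Q^{-8}$, this is less than $2^{-p}$, and they are equal.

Suppose that $\eta\le Q^{-8}$, and take the disjoint union of all $\Gamma(B,B)$. These graphs are identical up to the layer $C_L$. For each vertex of this common part, including the leaves, its occurrences form a class. Each layer above $C_L$, taken over all components, also forms a class. The exceptional neighbors are the vertices of $C_L$. By Lemma~\ref{lem:chain}, we can apply Lemma~\ref{lem:stable} with $\gamma=Q^52^{-p}-\eta$. So the signatures have diameter at most $Q^62^{-p}$. By (F3), two of them are within $Q^{-6}2^{-p}$ and hence equal.

Let $B_0\ne B_1$ have the same signature, and put
\[
G=\Gamma(B_0,B_0)\sqcup\Gamma(B_1,B_1),\qquad G'=\Gamma(B_0,B_1)\sqcup\Gamma(B_0,B_1).
\]
Both have order $32k+20L+14$.

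\emph{The GNN does not separate them.} Define classes in $G\sqcup G'$ as follows. The four occurrences of each vertex outside the top blocks form a class. Vertices in the same position of top blocks of the same type form a class. The exceptional neighbors are corresponding ports, or roots, of top blocks of different types. Their features are within $2E_t$, as we see by comparing each with its counterpart in $G$ and using the equality of the signatures. By Lemma~\ref{lem:stable} with $\gamma=0$, every $\xi^t$ with $t\le I$ is constant on each class. Each class has two vertices in $G$ and two in $G'$, which gives the bijection.

\emph{Color refinement separates them.} The graph $G\sqcup G'$ is layered, so Lemma~\ref{lem:front}(ii) applies across its components. The leaves give the two ports of a bottom block different front colors. Since $A_0\ne A_1$, the arguments on colors in Lemmas~\ref{lem:block} and~\ref{lem:square} show that each of $C_0,\dots,C_L$ has two distinct front colors, the same in every component. They also show that top roots of types $B_0$ and $B_1$ have distinct front colors. An apex of $G'$ is adjacent to roots of both types, and an apex of $G$ to two roots of one type. So these apexes differ under $\col^T$. No other vertex has degree $2$. Hence the color of the apexes of $G'$ does not occur in $G$.
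\end{proof}

\section{Separation with exponential precision}\label{sec:upper}

Consider a $(\Lambda,R)$-regular GNN on a graph of maximum degree at most $\Delta$, where $\Delta\geq1$. In a $p$-bit implementation, each iteration multiplies the error in the features by at most $\Lambda\Delta$ and adds at most $\Lambda2^{-p}$. After $t$ iterations the error is therefore at most
\begin{equation}\label{eq:error}
(2\Lambda\Delta)^t2^{-p}.
\end{equation}
So it suffices to bound the distances between exact features from below. From now on $\xi^t$ denotes exact features.

\begin{lemma}\label{lem:anti}
Let $\sigma$ be the sigmoid and let $0<g,\theta\le1$. Let $s_1,\dots,s_m\in[0,n]$ have pairwise distances at least $g$, and let $\lambda_1,\dots,\lambda_m$ be nonzero integers, where $m\geq1$. If $b$ is uniform in $[0,1]$, then with probability at least $1-2m\theta$,
\[
\Bigl|\sum_{i=1}^m\lambda_i\sigma(s_i+b)\Bigr|\ge(\theta e^{-n-3}g)^m.
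\]
\end{lemma}

\begin{proof}
Put $z=e^b$ and $y_i=e^{-s_i}\in(0,1]$. The sum equals
\[
\frac{zP(z)}{\prod_i(z+y_i)},\qquad\text{where }P(X)=\sum_i\lambda_i\prod_{j\ne i}(X+y_j).
\]
We have $|P(-y_1)|=|\lambda_1|\prod_{j\ne1}|y_j-y_1|\ge(e^{-n}g)^{m-1}$. In particular $P$ is nonzero and has at most $m-1$ complex roots. The density of $z$ on $[1,e]$ is at most $1$. So with probability at least $1-2m\theta$, every root $\zeta$ satisfies $|z-\zeta|\ge\theta$. In that case, since $z+y_1<4$,
\[
\frac{|z-\zeta|}{|y_1+\zeta|}\ge\frac{|z-\zeta|}{|z-\zeta|+4}\ge\frac\theta5 .
\]
Multiplying over the roots gives $|P(z)|\ge(\theta e^{-n}g/5)^{m-1}$. The denominator is at most $4^m$, and $20<e^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n\ge4$, $\theta=2^{-n^2}$ and $\kappa=\theta e^{-n-3}$, so that $\log(1/\kappa)\le2n^2$. By adding isolated vertices, it suffices to consider graphs of order exactly $n$. Fix one. Let $r_t$ be the number of classes of $\col^t$ minus the number of classes of $\col^{t-1}$, so that $\sum_tr_t<n$. Write $\xi^t(v)=\sigma(s^t(v)+b_t)$ as in~\eqref{eq:sigmoid}, with $s^t(v)\in[0,n]$, and let
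\[
g_t=\min\bigl(\{1\}\cup\{|s^t(u)-s^t(v)|:\col^t(u)\ne\col^t(v)\}\bigr).
\]
Then $g_1=1$. Since $\sigma'\ge e^{-n-3}$ on $[0,n+1]$,
\begin{equation}\label{eq:slope}
\col^t(u)\ne\col^t(v)\implies|\xi^t(u)-\xi^t(v)|\ge e^{-n-3}g_t.
\end{equation}

\emph{Claim. If $t\ge1$ and $\col^{t+1}(u)\ne\col^{t+1}(v)$, then with probability at least $1-2n\theta$,}
\[
|s^{t+1}(u)-s^{t+1}(v)|\ge(\kappa g_t)^{2^{r_t}}.
\]

To prove this, condition on $a_1,\dots,a_t$ and $b_1,\dots,b_{t-1}$. These determine $s^t$ and $g_t$, and we may assume $g_t>0$.

If $\col^t(u)\ne\col^t(v)$, condition also on $b_t$. The difference is an affine function of $a_{t+1}$. By~\eqref{eq:slope}, its slope has absolute value at least $e^{-n-3}g_t$. So the difference has absolute value less than $\kappa g_t$ with probability at most $2\theta$.

If $\col^t(u)=\col^t(v)$, the difference equals $\sum_{i=1}^m\lambda_i\sigma(s_i+b_t)$. Here $i$ ranges over the classes of $\col^t$ in which $u$ and $v$ have different numbers of neighbors, $\lambda_i$ is the difference of these numbers, and $s_i$ is the value of $s^t$ on the class. We have $1\le m\le n$. The vertices $u$ and $v$ have equally many neighbors in each class of $\col^{t-1}$. So each of the $m$ classes arises from a class that splits at iteration $t$. A class that splits into $j\ge2$ parts contributes $j-1\ge j/2$ to $r_t$. Hence $m\le2r_t\le2^{r_t}$, and Lemma~\ref{lem:anti} proves the claim.

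The probability that the inequality fails for some graph of order $n$, some $u,v$ and some $t<n$ is at most $2^{n(n-1)/2}\cdot2n^4\theta$. This is summable in $n$. By the Borel--Cantelli lemma, almost surely there is no failure for all large $n$. For such $n$ and every graph of order $n$, we have $g_{t+1}\ge(\kappa g_t)^{2^{r_t}}$ for $t<n$. Induction gives
\[
\log(1/g_t)\le(t-1)\,2^{r_1+\dots+r_{t-1}}\log(1/\kappa)\qquad(t\le n).
\]
By~\eqref{eq:slope}, vertices with different colors have features at distance at least $\kappa g_t\ge2^{-2n^32^n}$. If $p\ge n^42^n$ and $n$ is large, this exceeds twice the error bound $(4n)^n2^{-p}$ from~\eqref{eq:error}.
\end{proof}

\section{Separation with integer weights}\label{sec:softplus}

Parts (i) and (ii) of Theorem~\ref{thm:softplus} need only Hermite's theorem that $e$ is transcendental. For part (iii) we use a quantitative form of it.

\begin{theorem}[{\cite[Theorem 4]{nw}}]\label{thm:nw}
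Let $P\in\Z[X]$ be nonzero of degree at most $D$. If the absolute values of its coefficients sum to at most $H$, where $H\ge3$, then
$|P(e)|\ge\exp\bigl(-1.3\cdot10^5D^2(\ln H+D)\bigr)$.
\end{theorem}

For a vertex $v$ with label $i$, define polynomials in $\Z[X]$ by
\[
P_v^0=2+X^i,\qquad P_v^{t+1}=2+X\,P_v^t\prod_{w\in N(v)}(P_w^t)^2 .
\]
The constant term $2$ ensures irreducibility, as in~\cite{arvind}. The exponents $1$ and $2$ tell a vertex from its neighbors, like the weights $1$ and $2$ in~\cite{kl}.

\begin{lemma}\label{lem:poly}
Every $P_v^t$ is monic, nonconstant and irreducible over $\mathbb{Q}$. For vertices $u,v$ of any two labelled graphs, $P_u^t=P_v^t$ if and only if $\col^t(u)=\col^t(v)$.
\end{lemma}

\begin{proof}
By induction, $P_v^t$ is monic and nonconstant, has constant term $2$, and is congruent to its leading monomial modulo $2$. Eisenstein's criterion shows that it is irreducible.

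The second statement is clear for $t=0$. Assume it for $t$. Then $\col^{t+1}(v)$ determines $P_v^{t+1}$. Conversely, factor $(P_v^{t+1}-2)/X$ into monic irreducible polynomials. Exactly one of them has odd multiplicity, namely $P_v^t$. Removing one copy of it and halving the multiplicities gives the multiset $\{\!\{P_w^t:w\in N(v)\}\!\}$. By the induction hypothesis, these data determine $\col^{t+1}(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:softplus}]
Since $\operatorname{sp}(0)=\ln2$, we have $\rho(x)=\ln(2+e^x)$. Induction on $t$ gives
\[
\xi^t(v)=\ln P_v^t(e).
\]
Evaluation at $e$ is injective on $\Z[X]$, so (i) follows from Lemma~\ref{lem:poly}. Likewise $\sum_v\xi^t(v)$ determines the polynomial $\prod_vP_v^t$, and hence the multiset of its monic irreducible factors. This proves (ii).

For (iii) we may assume $\Delta\ge1$. Let $K_t$ be the largest value of $P_v^t(3)$ over all vertices of unlabelled graphs of maximum degree at most $\Delta$. Then $K_0=5$, $K_t\ge5$, and $K_{t+1}\le5K_t^{2\Delta+1}\le K_t^{2\Delta+2}$. So $K_t\le e^D$, where $D=2(2\Delta+2)^t$.

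The polynomials $P_v^t$ are monic with nonnegative coefficients. Hence they have degree at most $D$, and both their coefficient sums and their values at $e$ are at most $e^D$. If $\col^t(u)\ne\col^t(v)$, Theorem~\ref{thm:nw} with $H=2e^D$ gives
\[
|\xi^t(u)-\xi^t(v)|\ge e^{-D}\,|P_u^t(e)-P_v^t(e)|\ge e^{-O(D^3)}.
\]
For $p\ge C(2\Delta+2)^{3t}$, this exceeds twice the error bound $(6\Delta)^t2^{-p}$ from~\eqref{eq:error}.
\end{proof}

\begin{remark}
The proof of (i) and (ii) applies unchanged to directed graphs. On unlabelled graphs one may also start from $\xi^0=1$, as in~\cite{kb}, by taking $P_v^0=X$. Finally, the two neurons can be placed in a single layer, as in the model of~\cite{kl}. Write $\xi^t=x^t+c^t$ with $c^t=\ln 2$. The update then reads
\[
x^{t+1}(v)=\operatorname{sp}\Bigl(1+x^t(v)+2\sum_{w\in N(v)}\bigl(x^t(w)+c^t(w)\bigr)\Bigr),\qquad c^{t+1}(v)=\operatorname{sp}(0),
\]
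and all its weights and biases lie in $\{0,1,2\}$.
\end{remark}

\end{document}
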